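# The Critical Dimension for Sparse Variational Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse variational approximations summarise a Gaussian process posterior on $N$ observations by $M$ inducing variables. For the squared exponential kernel and Gaussian inputs in a fixed dimension $D$, the KL divergence vanishes with $M$ of order $\log^D N$. We determine how large $D$ can be before sparsity is lost. With lengthscale proportional to $\sqrt D$, there is a sharp transition at an explicit multiple of $(\log N/\log\log N)^2$. Below it, $o(N)$ randomly initialised inducing points suffice. Above it, $(1-o(1))N$ are needed, even if their locations are globally optimised using the outputs. For arbitrary inducing variables, the transition moves to an explicit multiple of $(\log N/\log\log N)^3$. We also find the exact polynomial rates below both transitions, and show that optimising the locations can save a factor of order $D$, but essentially no more.

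## 1 Introduction

Exact Gaussian process (GP) regression on $N$ observations takes $O(N^3)$ time. The variational method of Titsias [2009] takes $O(NM^2)$ time with $M$ inducing variables, so it changes the order of the cost only if $M=o(N)$ gives an accurate posterior.

Burt et al. [2019] proved that, for the squared exponential (SE) kernel and Gaussian inputs, $M=O(\log^D N)$ makes the KL divergence to the posterior vanish. Burt et al. [2020] proved that this order is necessary. Both results fix $D$, and the expression $\log^D N$ exceeds $N$ once $D>\log N/\log\log N$. Appendix E of the first paper notes that the constants in its upper and lower estimates depend very differently on $D$, and raises the question of what happens in high dimensions.

We answer this question for lengthscales proportional to $\sqrt D$, the scaling that keeps the correlation between typical inputs away from zero and one. The main obstacle is that inducing points are usually optimised after seeing the outputs. The lower bound of Burt et al. [2019] does not apply to such points. The bound of Burt et al. [2020] does apply, but it ignores the posterior mean and, as we show, misses the transition.

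Our proof counts parameters. A mean built from $M$ inducing points has $M(D+1)$ of them, while the exact mean depends on $ND$ random input coordinates. Above the critical dimension, almost all of these degrees of freedom move the exact mean by a detectable amount, so no smaller family can track it.

**Main results.** Take standard normal inputs, squared lengthscale $D/\tau$, and outputs drawn from the model. Define

$$
D_1=\frac1\tau\left(\frac{\log N}{e\log\log N}\right)^2,\qquad
D_2=\frac1{\tau^2}\left(\frac{\log N}{2e\log\log N}\right)^3 .
$$

The number $M$ needed for the KL divergence to vanish is as follows (Theorems 1 and 3, Corollary 1).

| | Inducing points | Arbitrary inducing variables |
|---|---|---|
| $M=o(N)$ suffices | $D\le(1-\varepsilon)D_1$ | $D\le(1-\varepsilon)D_2$ |
| $M=(1-o(1))N$ is necessary | $D\ge(1+\varepsilon)D_1$ | $D\ge(1+\varepsilon)D_2$ |
| Exponent of $N$ at $D=\log^\omega N$, $\omega>1$ | $\min\{1,\omega-1\}$ | $\min\{1,\frac{2(\omega-1)}{\omega+1}\}$ |

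Theorem 2 gives a lower bound for optimised inducing points that holds for every set of inputs.

## 2 Background and notation

### 2.1 Gaussian process regression

We measure inputs in units of the lengthscale. The model is

$$
f\sim\mathcal{GP}(0,k),\qquad k(x,x')=v\,e^{-|x-x'|^2/2},\qquad y_i=f(x_i)+\text{noise},
$$

with independent $\mathcal N(0,\sigma^2)$ noise. Write $K$ for the kernel matrix and $K_\sigma=K+\sigma^2I$. Unless stated otherwise, the $x_i$ are i.i.d. $\mathcal N(0,\frac\tau D I_D)$ and $y\mid X\sim\mathcal N(0,K_\sigma)$. The positive constants $v,\sigma^2,\tau$ are fixed, and $D$ may depend on $N$.

Put $L=\log N$ and $\nu=L/\log L$, so that $D_j=\tau^{-j}(\nu/(je))^{j+1}$. Limits of random quantities are in probability, and "w.h.p." means with probability tending to one. Factors $e^{o(n)}$ and $N^{o(1)}$ are deterministic and may be smaller than one.

The kernel has the feature map

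$$
\Phi(x)=\sqrt v\,e^{-|x|^2/2}\,\Psi(x),\qquad \Psi(x)=\big(x^\gamma/\sqrt{\gamma!}\big)_{\gamma\in\mathbb N_0^D}\in\ell^2 .
$$

In these coordinates the posterior has precision $I+A$ and mean $m$, where

$$
A=\sigma^{-2}\sum_i\Phi(x_i)\Phi(x_i)^\top,\qquad m=\sum_i\alpha_i\Phi(x_i),\qquad \alpha=K_\sigma^{-1}y .
$$

Let $a_1\ge a_2\ge\cdots$ be the eigenvalues of $A$. The nonzero ones are those of $K/\sigma^2$. We write $t_r=\sum_{i>r}a_i$.

### 2.2 Sparse variational approximation

A set of $M$ inducing variables, that is, linear functionals of $f$, corresponds to a subspace $V\subset\ell^2$ of dimension at most $M$. Inducing points $z_1,\dots,z_M\in\mathbb R^D$ give $V=\operatorname{span}\{\Phi(z_j)\}$. Let $Q$ be the Gram matrix of the projections of the $\Phi(x_i)$ onto $V$, and let $\mathrm{KL}(V)$ be the divergence from the optimal variational distribution to the posterior. With $\varphi(a)=a-\log(1+a)$,

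$$
2\,\mathrm{KL}(V)=\underbrace{\operatorname{tr}\varphi(K/\sigma^2)-\operatorname{tr}\varphi(Q/\sigma^2)}_{\mathcal C(V)}+\min_{h\in V}\langle h-m,(I+A)(h-m)\rangle. \tag{1}
$$

This follows by subtracting Titsias's evidence lower bound (ELBO) from the log marginal likelihood and completing the square; see Xun [2026, Section 2]. Both terms are nonnegative and decrease as $V$ grows.

Let $\mathrm{KL}_{\rm var}(M)$ and $\mathrm{KL}_{\rm pt}(M)$ be the infima of $\mathrm{KL}(V)$ over at most $M$ inducing variables and inducing points, respectively. Both infima are taken **after observing $X$ and $y$**.

### 2.3 Known bounds on the KL divergence

If $V$ is chosen without reference to $y$, then [Burt et al., 2019, Lemma 2]

$$
\frac{\operatorname{tr}(K-Q)}{2\sigma^2}\le\mathbb E_y\,\mathrm{KL}(V)\le\frac{\operatorname{tr}(K-Q)}{\sigma^2}. \tag{2}
$$

A k-DPP selects a subset of the inputs of given size, with probability proportional to the corresponding principal minor of $K$. For size $2r\le N$ it satisfies $\mathbb E\operatorname{tr}(K-Q)\le2\sigma^2t_r$ [Guruswami and Sinop, 2012, Theorem 1.2]. Hence

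$$
\mathbb E[\mathrm{KL}(V)\mid X]\le 2t_r\qquad\text{for a k-DPP of size }2r. \tag{3}
$$

Whenever $\dim V\le M$, eigenvalue interlacing gives [Burt et al., 2020, Lemma 27]

$$
\mathcal C(V)\ge\sum_{i>M}\varphi(a_i), \tag{4}
$$

with equality for the leading eigenspace of $A$. Adding $m$ to that eigenspace removes the second term of (1) [Xun, 2026, Theorem 3.1]. Since $\varphi(a)\le a^2/2$ and $a_{2r}\le t_r/r$,

$$
\mathrm{KL}_{\rm var}(2r+1)\le t_r^2/(4r). \tag{5}
$$

## 3 Bounds on the KL divergence for arbitrary inducing variables

By (4) and (5), this case depends only on the spectrum of $K$. The estimates in this section also form the basis of our results for inducing points.

### 3.1 Upper bounds on the spectrum

For a degree $n$, define

$$
\pi_n=\frac{\tau^n}{n!},\qquad r_n=\binom{D+n}{n},\qquad d_n=\binom Dn .
$$

If $n\to\infty$ and $D/n\to\infty$, Stirling's formula shows that $r_n$ and $d_n$ both equal $(eD/n)^ne^{o(n)}$.

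Let $\Pi_n$ project onto the $r_n$ coordinates with $|\gamma|\le n$. The quantity $\|(I-\Pi_n)\Phi(x)\|^2/v$ is the probability that a Poisson variable of mean $|x|^2$ exceeds $n$. Therefore

$$
t_{r_n}\le\eta_n:=\operatorname{tr}\big((I-\Pi_n)A\big)\le\frac v{\sigma^2}\sum_i\frac{|x_i|^{2n+2}}{(n+1)!}. \tag{6}
$$

The bound $\mathbb P(\chi^2_D\ge D+2\sqrt{Du}+2u)\le e^{-u}$ [Laurent and Massart, 2000] gives, w.h.p.,

$$
R^2:=\max_i|x_i|^2\le\tau\big(1+2\sqrt{2L/D}+4L/D\big). \tag{7}
$$

In particular, if $D/L\to\infty$ and $n\to\infty$, then w.h.p.

$$
R^2\le2\tau\qquad\text{and}\qquad t_{r_n}\le\eta_n\le N\pi_ne^{o(n)}. \tag{8}
$$

The next lemma explains the constants in $D_1$ and $D_2$. At dimension $D_j$, the degree that makes $N\pi_n^j$ about one has about $N$ monomials.

**Lemma 1.** *Fix $j\in\{1,2\}$ and $\kappa>0$. There are integers $n\sim\nu/j$ such that*

$$
N\pi_n^j=\kappa^{n/2}e^{o(n)},\qquad (e\kappa D_j/n)^n=N\kappa^{n/2}e^{o(n)} .
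$$

**Lemma 2.** *Let $\kappa<1$ and $D\le\kappa D_j$. Take $n$ from Lemma 1 and $r=\lceil N\kappa^{n/4}\rceil$. If $j=1$, then $t_r\le\kappa^{n/3}$ w.h.p. If $j=2$, then $t_r^2/r\to0$.*

Both are proved in Appendix A.

### 3.2 Lower bounds on the spectrum

We keep only the squarefree coordinates of $\Psi$ of degree $n$,

$$
\psi(x)=(x^S)_{|S|=n}\in\mathbb R^{d_n},\qquad x^S=\prod_{l\in S}x_l .
$$

Let $G$ be the Gram matrix of $\psi(x_1),\dots,\psi(x_N)$. Compressing $A$ to these coordinates gives

$$
a_i\ge v\sigma^{-2}e^{-R^2}\lambda_i(G). \tag{9}
$$

We will also need the $d_n\times ND$ matrix of Jacobians $J=[\psi'(x_1),\dots,\psi'(x_N)]$.

**Lemma 3.** *Let the $x_i$ be i.i.d. $\mathcal N(0,\mu I_D)$, where $\mu D\to\tau$. Suppose $n\to\infty$, $D\ge cn^2$ and $d_n\ge Ne^{cn}$ for some $c>0$. There is $\lambda_*=\pi_ne^{o(n)}$ such that, for each $\delta>0$, w.h.p.:*

*(a) $G$ has at least $(1-\delta)N$ eigenvalues of size at least $\lambda_*$;*

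*(b) if also $\log D=o(n)$, then $J^\top J$ has at least $(1-\delta)ND$ such eigenvalues.*

*Suppose instead that $n\le D$ and $d_ne^{2n^2/D}=o(N)$. Then w.h.p.:*

*(c) $G$ has at least $d_n/2$ eigenvalues of size at least $N\mu^n/2$.*

The proof is a second moment calculation, given in Appendix B.

### 3.3 The critical dimension for arbitrary inducing variables

**Theorem 1.** *Fix $\varepsilon,\delta\in(0,1)$. There is $c>0$ such that:*

*(a) if $D\le(1-\varepsilon)D_2$, then $\mathrm{KL}_{\rm var}(Ne^{-c\nu})\to0$;*

*(b) if $D\ge(1+\varepsilon)D_2$, then $\mathrm{KL}_{\rm var}((1-\delta)N)\ge e^{c\nu}$ w.h.p.*

*Proof.* Part (a) follows from Lemma 2 and (5).

For (b), take $n$ from Lemma 1 with $j=2$ and $\kappa=1+\varepsilon$. As $d_n$ increases with $D$, we have $d_n\ge N\kappa^{n/2}e^{o(n)}$. By Lemma 3(a), (8) and (9), w.h.p. $a_i\ge\pi_ne^{o(n)}$ for all $i\le(1-\delta/2)N$. Since $\varphi(a)\ge\frac14\min\{a^2,1\}$, inequality (4) gives

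$$
\mathrm{KL}_{\rm var}((1-\delta)N)\ge N\pi_n^2e^{o(n)}=\kappa^{n/2}e^{o(n)}.\qquad\square
$$

Part (a) shows that the spectral bound (4) cannot exclude $M=o(N)$ anywhere below $(1-\varepsilon)D_2$. A sharper result for inducing points must use their particular form.

## 4 Bounds for inducing points

After rescaling the weights $c_j$, a mean built from inducing points is $\sum_jc_j\Psi(z_j)$. Each of its coordinates is a polynomial in $M(D+1)$ parameters. The following lemma shows that such a family stays away from a Gaussian vector with more degrees of freedom. The parameters are unrestricted, so the points may collide or leave the data, and the weights may diverge.

**Lemma 4.** *Let $F:\mathbb R^p\to\mathbb R^d$ be a polynomial map of degree at most $g\ge1$. Let $Y$ be a Gaussian vector in $\mathbb R^d$ with any mean and covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $\rho\in(0,1)$, and let $r\ge p/\rho$ be an integer. With probability at least $1-2^{1-r}$,*

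$$
\inf_\theta|Y-F(\theta)|^2\ge c_\rho\,g^{-4\rho/(1-\rho)}\sum_{i>r}\lambda_i,
\qquad c_\rho=\tfrac{1-\rho}2\,300^{-4/(1-\rho)} .
$$

The proof, in Appendix C, counts sign patterns. We have not optimised $c_\rho$.

### 4.1 A lower bound for optimised inducing points

**Theorem 2.** *Fix any inputs $x_1,\dots,x_N\in\mathbb R^D$ and draw $y$ from the model. Let $n\ge0$, $\rho\in(0,1)$ and $r\ge M(D+1)/\rho$. With probability at least $1-2^{1-r}$,*

$$
\mathrm{KL}_{\rm pt}(M)\ge\frac{c_\rho}2\,(n+1)^{-4\rho/(1-\rho)}\Big(\tfrac34t_r-\eta_n\Big).
$$

*Proof.* The vector $m$ is Gaussian with covariance $\Gamma=A(I+A)^{-1}\preceq A$. Compressing $\Gamma$ by $\Pi_n$ lowers its trace by at most $\eta_n$ and increases none of its eigenvalues. Thus

$$
\sum_{i>r}\lambda_i(\Pi_n\Gamma\Pi_n)\ge\sum_{i>r}\frac{a_i}{1+a_i}-\eta_n .
$$

The second term of (1) is at least $\inf_{c,z}|\Pi_nm-\sum_jc_j\Pi_n\Psi(z_j)|^2$. Bound it by Lemma 4 with $g=n+1$, and bound the first term by (4). The prefactor in Lemma 4 is at most one, so it remains to check that $\varphi(a)+a/(1+a)\ge3a/4$. The left side vanishes at zero and has derivative $1-(1+a)^{-1}+(1+a)^{-2}\ge3/4$. $\square$

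### 4.2 The critical dimension for inducing points

Theorem 2 uses only the $N$ random outputs, so it says nothing once $M>N/(D+1)$. To reach $M=(1-\delta)N$, we use the randomness of the inputs.

**Theorem 3.** *Fix $\varepsilon,\delta\in(0,1)$. There is $c>0$ such that:*

*(a) if $D\le(1-\varepsilon)D_1$, a k-DPP of size at most $Ne^{-c\nu}$ gives $\mathrm{KL}(V)\to0$;*

*(b) if $D\ge(1+\varepsilon)D_1$, then $\mathrm{KL}_{\rm pt}((1-\delta)N)\ge e^{c\nu}$ w.h.p.*

*Proof.* Part (a) follows from Lemma 2, (3) and Markov's inequality.

For (b), Theorem 1 covers $D\ge2D_2$, so assume $D\le2D_2$. Take $n$ from Lemma 1 with $j=1$ and $\kappa=1+\varepsilon$. Fixed powers of $n$ and $D$ are then $e^{o(n)}$. Put $M=\lfloor(1-\delta)N\rfloor$.

The squarefree coordinates of $m$ of degree $n$ form the vector

$$
T=\sum_ib_i\psi(x_i),\qquad b=\sqrt v\,W\alpha,\qquad W=\operatorname{diag}(e^{-|x_i|^2/2}).
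$$

Let $\mathcal S=\{\sum_{j\le M}c_j\psi(z_j):c_j\in\mathbb R,\ z_j\in\mathbb R^D\}$. By (1),

$$
2\,\mathrm{KL}_{\rm pt}(M)\ge\operatorname{dist}(T,\mathcal S)^2.
$$

Given $X$, the vector $b$ is centred Gaussian with covariance $\Sigma=vWK_\sigma^{-1}W\preceq v\sigma^{-2}I$.

*Step 1: linearise in a small part of the input randomness.* Set $s=\kappa^{-n/8}$ and $\bar\mu=\tau/D-s^2$, so that $\bar\mu D\to\tau$. Generate the inputs as $x_i=\bar x_i+s\xi_i$, with independent $\bar x_i\sim\mathcal N(0,\bar\mu I)$ and $\xi_i\sim\mathcal N(0,I)$. Define

$$
T'=\sum_ib_i\psi(\bar x_i)+sJ_b\xi,\qquad J_b=[b_1\psi'(\bar x_1),\dots,b_N\psi'(\bar x_N)] .
$$

Then $T-T'=\sum_ib_i\Delta_i$, where coordinate $S$ of $\Delta_i$ is $\sum_{U\subset S,\,|U|\ge2}s^{|U|}\xi_i^U\bar x_i^{S\setminus U}$. These terms are uncorrelated, so

$$
\mathbb E|\Delta_i|^2=d_n\sum_{l\ge2}\binom nl s^{2l}\bar\mu^{n-l}\le d_nn^2s^4(\tau/D)^{n-2}\le\pi_ns^4e^{o(n)} .
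$$

Conditioning on $(\bar x,\xi)$ and using $\Sigma\preceq v\sigma^{-2}I$ gives $\mathbb E|T-T'|^2\le N\pi_ns^4e^{o(n)}$. Hence, w.h.p.,

$$
|T-T'|^2\le N\pi_ns^3. \tag{10}
$$

*Step 2: the linear term has almost full numerical rank.* Apply Lemma 3(b) to the $\bar x_i$, with $\delta/8$ in place of $\delta$. Let $\mathcal G$ be the event that $J_b^\top J_b$ has at least $(1-\delta/4)ND$ eigenvalues of size at least $\lambda_*/n^2$. This event depends only on $(\bar x,b)$.

We have $(K_\sigma^{-1})_{ii}\ge1/(v+\sigma^2)$. On $\{R^2\le2\tau\}$, the conditional variance of each $b_i$ is therefore bounded below, and $\mathbb P(|b_i|<1/n\mid X)=O(1/n)$. So w.h.p. at most $\delta N/8$ indices have $|b_i|<1/n$. Discarding their blocks loses at most $\delta ND/8$ dimensions. Multiplying the other blocks by $b_i$ reduces singular values by a factor of at most $n$. Thus $\mathcal G$ holds w.h.p.

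*Step 3: decouple the weights from the inputs.* The vector $T'$ need not be Gaussian given $(\bar x,b)$, because $b$ depends on $\xi$. Let $\mathbb P_0$ be the law under which $(\bar x,\xi)$ is unchanged, but $b\sim\mathcal N(0,v\sigma^{-2}I)$ independently. On $\{R^2\le2\tau\}$, the bound $\Sigma\preceq v\sigma^{-2}I$ and Hadamard's inequality give

$$
\frac{d\mathbb P}{d\mathbb P_0}\le\det(\sigma^2\Sigma/v)^{-1/2}=\frac{\det(K_\sigma/\sigma^2)^{1/2}}{\det W}\le e^{\tau N}(1+v/\sigma^2)^{N/2}=:C^N .
$$

Under $\mathbb P_0$, given $(\bar x,b)$, the vector $T'$ is Gaussian with covariance $s^2J_bJ_b^\top$. Apply Lemma 4 with

$$
p=M(D+1),\qquad g=n+1,\qquad\rho=1-\delta/2,\qquad r=\lceil\rho ND\rceil .
$$

Here $p\le\rho r$ for large $N$, since $\rho^2>1-\delta$ and $D\to\infty$. On $\mathcal G$, except with $\mathbb P_0$-probability at most $2^{1-r}$,

$$
\operatorname{dist}(T',\mathcal S)^2\ge n^{-O(1)}\Big(\frac{\delta ND}4-1\Big)\frac{s^2\lambda_*}{n^2}=N\pi_ns^2e^{o(n)}. \tag{11}
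$$

The true probability that $\mathcal G$ and $R^2\le2\tau$ hold while (11) fails is at most $C^N2^{1-r}$. This tends to zero because $r/N\to\infty$. So (11) holds w.h.p.

*Step 4: combine.* Since $s$ is exponentially small in $n$, the error (10) is negligible compared with (11). The triangle inequality gives, w.h.p.,

$$
\operatorname{dist}(T,\mathcal S)^2\ge N\pi_ns^2e^{o(n)}=\kappa^{n/4}e^{o(n)}.\qquad\square
$$

## 5 Consequences of the bounds

We now describe the rates below the transitions, measure the benefit of optimising the locations, and consider outputs that are not drawn from the model.

### 5.1 Rates below the critical dimensions

**Corollary 1.** *Let $D=L^{\omega+o(1)}$ with $\omega>1$, and set*

$$
\zeta_{\rm pt}=\min\{1,\omega-1\},\qquad\zeta_{\rm var}=\min\Big\{1,\frac{2(\omega-1)}{\omega+1}\Big\}.
$$

*For $*\in\{\mathrm{pt},\mathrm{var}\}$ and fixed $\zeta\in(0,1)$, $\mathrm{KL}_*(N^\zeta)$ tends to zero if $\zeta>\zeta_*$, and to infinity if $\zeta<\zeta_*$.*

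For example, at $D=\log^2N$ almost $N$ inducing points are needed, while $N^{2/3+o(1)}$ arbitrary inducing variables suffice. The latter is a statement about the size of the representation only, since one of the variables encodes the exact mean.

For fixed $D$, a short argument closes the gap between the constants of Burt et al. [2019]. The constant that decays rapidly with $D$ is the correct one.

**Proposition 1.** *Fix $D$ and $\varepsilon\in(0,1)$. Put $\mu=\tau/D$ and*

$$
B=\frac{2\mu}{1+2\mu+\sqrt{1+4\mu}},\qquad M_0=\frac1{D!}\Big(\frac{\log N}{\log(1/B)}\Big)^D .
$$

*Then $\mathrm{KL}_{\rm pt}((1+\varepsilon)M_0)\to0$ and $\mathrm{KL}_{\rm var}((1-\varepsilon)M_0)\to\infty$.*

Both proofs are in Appendix D.

### 5.2 The value of optimising the inducing points

Take any distinct inputs with $|x_i|\le R$, and a tolerance $\epsilon>0$. By (6), the degree

$$
n=\big\lceil\max\{2,\ e^2R^2,\ \log(Nv/(\sigma^2\epsilon))\}\big\rceil
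$$

gives $\eta_n\le\epsilon$. With $\rho=1/(2\log(n+1))$, the prefactor in Theorem 2 is bounded below by an absolute constant. Put $r=\lceil2M(D+1)\log(n+1)\rceil$. By (3), with probability at least $1-2^{1-r}$, the expected divergence of a k-DPP of size $\min\{2r,N\}$ is at most an absolute constant times $\mathrm{KL}_{\rm pt}(M)+\epsilon$.

In this sense, global optimisation of the ELBO saves at most a factor $O(D\log n)$ in the number of points. For bounded inputs and polynomially small $\epsilon$, this is $O(D\log\log N)$. The factor $D$ is attained, even arbitrarily close to the critical dimension.

**Proposition 2.** *Fix $\kappa\in(0,1)$. Let $n\to\infty$, with $N=\lceil\sqrt n/\pi_n\rceil$ and $D=\lceil\kappa n^2/(e^2\tau)\rceil\sim\kappa D_1$. There are $c,C>0$ such that:*

*(a) w.h.p., any $cd_n$ inducing variables chosen without reference to $y$ have $\mathbb E_y\mathrm{KL}(V)\ge c\sqrt n$, while a k-DPP of size at most $Cd_n$ gives $\mathrm{KL}(V)\to0$;*

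*(b) $\mathrm{KL}_{\rm pt}(cd_n/D)\to\infty$ and $\mathrm{KL}_{\rm pt}(Cd_n/D)\to0$.*

The construction, in Appendix E, arranges the points in close pairs whose directions depend on $y$. Optimisation can thus save a factor of order $D$ just below $D_1$. By Theorem 3, it cannot save even a constant factor just above.

### 5.3 Arbitrary outputs

The critical dimension $D_1$ is unchanged if we require convergence for all outputs with $\|y\|^2=O(N)$. The lower bound carries over because outputs drawn from the model satisfy $\mathbb E\|y\|^2=(v+\sigma^2)N$.

For the upper bound, let $d_{\rm eff}=\operatorname{tr}(K(K+\lambda I)^{-1})$. Ridge leverage sampling finds $O((1+d_{\rm eff})\log N)$ points with $K-Q\preceq\lambda I$, w.h.p. [Musco and Musco, 2017]. In Lemma 2 with $j=1$, take $\lambda=\sigma^2\kappa^{n/12}/N$. Then $d_{\rm eff}\le r+\sigma^2t_r/\lambda\le2r$. Adding these $o(N)$ points to the k-DPP gives, by Lemma 1 of Burt et al. [2019],

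$$
\mathrm{KL}(V)\le\frac{\operatorname{tr}(K-Q)}{2\sigma^2}+\frac{\lambda\|y\|^2}{2\sigma^4}\to0 .
$$

## 6 Related work

The closest results are the fixed-dimension bounds of Burt et al. [2019, 2020] and the work of Xun [2026] on inducing variables chosen after seeing the data. In a two-output model, Xun shows that all $N$ point measurements are needed below a tolerance that depends on the sample. The budget at a prescribed tolerance, for outputs drawn from the model, is left open there. Theorem 3 and Corollary 1 answer the corresponding question in our setting.

Taylor features for the SE kernel are standard [Cotter et al., 2011], and Aggarwal and Alman [2022] determine optimal degrees for polynomial approximation of the exponential. Ghorbani et al. [2021] analyse high-dimensional kernel matrices degree by degree when $N$ is polynomial in $D$. Our degree grows with $N$. Scaling the lengthscale as $\sqrt D$ is advocated, for example, by Hvarfner et al. [2024].

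Counting sign patterns to bound nonlinear approximation is due to Warren [1968], and was developed for ridge functions by Maiorov [1999]. Lemma 4 adapts this method to anisotropic Gaussian vectors, losing only a factor arbitrarily close to one in the parameter count. Determining the dimension of a set of low-rank tensors from its Jacobian is the idea of Terracini's lemma. Theorem 3 needs a quantitative version with dependent weights. Proposition 2 rests on the theorem of Alexander and Hirschowitz [1995]. Its doubling of the points resembles the rank bound of Blekherman and Teitler [2015], and each pair acts like the inducing directional derivatives of Padidar et al. [2021].

## 7 Conclusion

For the SE kernel with Gaussian inputs and lengthscale of order $\sqrt D$, inducing points give a sparse and asymptotically exact posterior up to dimension $D_1$, and no choice of locations extends this range. Arbitrary inducing variables extend it to $D_2$.

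The thresholds are asymptotic and are approached slowly, so they should not be read as numerical rules at moderate $N$. They also assume fixed hyperparameters and isotropic inputs. Locating the transition for anisotropic inputs, to which Theorem 2 already applies, is a natural next step.

## References

- Aggarwal, A. and Alman, J. Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. *CCC*, 2022.
- Alexander, J. and Hirschowitz, A. Polynomial interpolation in several variables. *J. Algebraic Geometry*, 4, 1995.
- Blekherman, G. and Teitler, Z. On maximum, typical and generic ranks. *Mathematische Annalen*, 362, 2015.
- Burt, D. R., Rasmussen, C. E., and van der Wilk, M. Rates of convergence for sparse variational Gaussian process regression. *ICML*, 2019.
- Burt, D. R., Rasmussen, C. E., and van der Wilk, M. Convergence of sparse variational inference in Gaussian processes regression. *JMLR*, 21, 2020.
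- Cotter, A., Keshet, J., and Srebro, N. Explicit approximations of the Gaussian kernel. arXiv:1109.4603, 2011.
- Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 49, 2021.
- Goldberg, P. and Jerrum, M. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.
- Guruswami, V. and Sinop, A. K. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.
- Hvarfner, C., Hellsten, E. O., and Nardi, L. Vanilla Bayesian optimization performs great in high dimensions. *ICML*, 2024.
- Laurent, B. and Massart, P. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28, 2000.
- Maiorov, V. E. On best approximation by ridge functions. *J. Approximation Theory*, 99, 1999.
- Musco, C. and Musco, C. Recursive sampling for the Nyström method. *NeurIPS*, 2017.
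- Padidar, M., Zhu, X., Huang, L., Gardner, J., and Bindel, D. Scaling Gaussian processes with derivative information using variational inference. *NeurIPS*, 2021.
- Titsias, M. K. Variational learning of inducing variables in sparse Gaussian processes. *AISTATS*, 2009.
- Warren, H. E. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.
- Xun, H. Spectral and directional approximation in sparse variational Gaussian processes. arXiv:2612.24419, 2026.

## A Proofs of Lemmas 1 and 2

**Lemma 1.** Let $n$ be the largest integer with $j\log(1/\pi_n)+\frac n2\log\kappa\le L$. The left side is asymptotic to $jn\log n$ and has increments $O(\log n)$. This gives $n\sim\nu/j$ and the first identity.

It follows that $e\kappa D_j/n=(1+o(1))\,\kappa\,(n/(e\tau))^j$. By Stirling's formula, the $n$th power of this is $\kappa^n\pi_n^{-j}e^{o(n)}=N\kappa^{n/2}e^{o(n)}$. $\square$

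**Lemma 2.** Suppose first that $D\ge L^{5/4}$. As $r_n$ increases with $D$, Lemma 1 gives $r_n\le N\kappa^{n/2}e^{o(n)}\le r$ for large $N$. By (8), $t_r\le N\pi_ne^{o(n)}$ w.h.p. For $j=1$ this equals $\kappa^{n/2}e^{o(n)}$. For $j=2$ it gives

$$
t_r^2/r\le N\pi_n^2\kappa^{-n/4}e^{o(n)}=\kappa^{n/4}e^{o(n)}.
$$

For smaller $D$, we use (6) and (7) at a different degree $n'$.

- If $L^{3/4}\le D<L^{5/4}$, then $R^2=O(L^{1/4})$. Taking $n'=\lceil2\nu\rceil$ gives $\eta_{n'}\le N^{-1/2+o(1)}$ and $r_{n'}\le(e(1+D/n'))^{n'}\le N^{1/2+o(1)}$.
- If $D<L^{3/4}$, then $R^2=O(L)$. Taking $n'=\lceil CL\rceil$ with $C$ large gives $\eta_{n'}\le1/N$ and $r_{n'}\le(n'+1)^D=N^{o(1)}$.

Since $r=N^{1-o(1)}$, both cases give $t_r\le N^{-1/2+o(1)}$ w.h.p., which implies both claims. $\square$

## B Proof of Lemma 3

Distinct squarefree monomials are orthogonal under $\mathcal N(0,\mu I)$. Hence

$$
\mathbb E\,\psi\psi^\top=\mu^nI,\qquad\mathbb E\,\psi'\psi'^\top=n\mu^{n-1}I. \tag{12}
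$$

### B.1 Parts (a) and (b)

*Diagonal blocks.* Call $x\in\mathbb R^D$ regular if $|x|^2\ge\mu D(1-D^{-1/4})$ and every squared coordinate $w_l=x_l^2$ is at most $4\mu\log D$. By Chebyshev's inequality and a union bound, each input is regular with probability $1-o(1)$. So w.h.p. all but $o(N)$ inputs are regular. Since $D\ge cn^2$,

$$
\tau':=\mu D(1-D^{-1/4})-4n\mu\log D\to\tau .
$$

Let $E_q$ be the elementary symmetric polynomial of degree $q$. For regular $x$ and $1\le q\le n$,

$$
qE_q(w)=\sum_{|U|=q-1}w^U\sum_{l\notin U}w_l\ge\tau'E_{q-1}(w). \tag{13}
$$

The same inequality holds for $w^{(l)}$, the vector $w$ with entry $l$ deleted. In particular, $|\psi(x)|^2=E_n(w)\ge\tau'^n/n!$.

Let $x_{-U}$ be $x$ with the coordinates in $U$ set to zero. Comparing entries shows that

$$
\psi'(x)^\top\psi'(x)=\sum_{|U|=n-2}w^U\,x_{-U}x_{-U}^\top+\operatorname{diag}\Big(E_{n-1}(w^{(l)})-w_lE_{n-2}(w^{(l)})\Big)_l .
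$$

The sum is positive semidefinite. By (13) and $nw_l=o(1)$, each entry of the diagonal matrix is at least $\frac12E_{n-1}(w^{(l)})\ge\frac12\tau'^{n-1}/(n-1)!$. Thus, for some $\lambda_*=\pi_ne^{o(n)}$, the diagonal entries of $G$ and the diagonal blocks of $J^\top J$ at regular inputs are at least $2\lambda_*$ and $2\lambda_*I$.

*Off-diagonal blocks.* By (12), the off-diagonal part of $G$ has expected squared Frobenius norm at most

$$
N^2d_n\mu^{2n}=\frac{N^2(d_n\mu^n)^2}{d_n}\le N\pi_n^2e^{-cn+o(n)}=o(N\lambda_*^2).
$$

For the off-diagonal blocks of $J^\top J$, this is multiplied by $n^2/\mu^2$, which is $e^{o(n)}$ in case (b). In either case, Markov's inequality shows that w.h.p. the off-diagonal part has $o(N)$ eigenvalues below $-\lambda_*$.

Intersect the orthogonal complement of their eigenvectors with the coordinates belonging to regular inputs. The full matrix is at least $\lambda_*$ on this subspace. Its codimension is $o(N)$ for $G$ and $o(ND)$ for $J^\top J$, so the min-max principle proves (a) and (b).

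### B.2 Part (c)

Let $S,S'$ be independent uniform $n$-subsets of $\{1,\dots,D\}$. We have $3^{|S\cap S'|}=\sum_{U\subset S\cap S'}2^{|U|}$ and $\mathbb P(U\subset S')\le(n/D)^{|U|}$. Therefore

$$
\mathbb E|\psi|^4=d_n^2\mu^{2n}\,\mathbb E\,3^{|S\cap S'|}\le d_n^2\mu^{2n}(1+2n/D)^n .
$$

By (12), $\mathbb E\|\sum_i\psi(x_i)\psi(x_i)^\top-N\mu^nI\|_F^2\le N\,\mathbb E|\psi|^4$. The expected number of eigenvalues of this sum below $N\mu^n/2$ is thus at most $4d_n^2e^{2n^2/D}/N=o(d_n)$. The sum has the same nonzero eigenvalues as $G$, and Markov's inequality finishes the proof. $\square$

## C Proof of Lemma 4

We use the following form of Warren's theorem [Warren, 1968; Goldberg and Jerrum, 1995]. A list of $u\ge p$ real polynomials of degree at most $g$ in $p$ variables takes at most $(8egu/p)^p$ sign patterns in $\{-1,0,1\}^u$.

Work in an eigenbasis of the covariance, and discard the coordinates of variance zero. Set

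$$
\tilde Y_i=\frac{Y_i-\mathbb EY_i}{\sqrt{\lambda_i}},\qquad \tilde F_i=\frac{F_i-\mathbb EY_i}{\sqrt{\lambda_i}}.
$$

The $\tilde Y_i$ are independent standard normals. Put $\beta=(1-\rho)/2$ and $q=\lceil(300g^\rho)^{1/\beta}\rceil$. Cut $\mathbb R$ into $q$ intervals of equal standard normal probability. Each has length at least $\sqrt{2\pi}/q$.

Call $i$ *close* for $\theta$ if $\tilde Y_i$ and $\tilde F_i(\theta)$ lie in the same or adjacent intervals, and *far* otherwise. A far index satisfies $(Y_i-F_i(\theta))^2\ge2\pi\lambda_i/q^2$.

Fix $l$ between $r$ and the rank of the covariance. (If there is no such $l$, the lemma is trivial.) The intervals containing $\tilde F_1(\theta),\dots,\tilde F_l(\theta)$ are determined by the signs of $l(q-1)$ polynomials. Since $p\le\rho l$ and $(el/p)^p\le e^l$, the number of possible lists of intervals is at most

$$
(8egql/p)^p\le(8e)^l(gq)^{\rho l}.
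$$

For a fixed list, the probability that at least $(1-\beta)l$ indices are close is at most $2^l(3/q)^{(1-\beta)l}$. A union bound over the lists gives probability at most $(48e\,g^\rho q^{-\beta})^l\le2^{-l}$.

Summing over $l$, the following holds with probability at least $1-2^{1-r}$: for every $\theta$ and every such $l$, at least $\beta l$ of the first $l$ indices are far. Extend the eigenvalues by zeros. Summation by parts gives

$$
\sum_{i\text{ far}}\lambda_i\ge\beta\sum_{l\ge r}l(\lambda_l-\lambda_{l+1})\ge\beta\sum_{i>r}\lambda_i .
$$

Finally, $q\le2(300g^\rho)^{1/\beta}$ implies $2\pi\beta/q^2\ge c_\rho g^{-4\rho/(1-\rho)}$. $\square$

## D Proofs of Corollary 1 and Proposition 1

### D.1 Corollary 1

For fixed $\theta>0$ and $n=\lceil\theta\nu\rceil$, both $r_n$ and $d_n$ equal $N^{(\omega-1)\theta+o(1)}$. Also

$$
(\tau/D)^n=N^{-\omega\theta+o(1)},\qquad e^{2n^2/D}=N^{o(1)},
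$$

and (8) gives, w.h.p.,

$$
t_{r_n}\le N^{1-\theta+o(1)}. \tag{14}
$$

If $\zeta>\zeta_*$, choose $\theta$ with $\zeta_*<(\omega-1)\theta<\zeta$. For points this forces $\theta>1$, so the bound (3) vanishes. For arbitrary variables it forces $\theta>2/(\omega+1)$, so the bound (5), which is at most $N^{2-(\omega+1)\theta+o(1)}$, vanishes.

If $\zeta<\zeta_*$, choose $\theta$ with $\zeta<(\omega-1)\theta<\zeta_*$. Lemma 3(c) and (9) give $a_i\ge N^{1-\omega\theta+o(1)}$ for $i\le d_n/2$, w.h.p. For arbitrary variables, $\theta<2/(\omega+1)$, and (4) gives

$$
\mathrm{KL}_{\rm var}(N^\zeta)\ge N^{\min\{(\omega-1)\theta,\ 2-(\omega+1)\theta\}+o(1)}\to\infty .
$$

For points, $\theta<1$, and $r=\lfloor d_n/4\rfloor$ satisfies $t_r\ge N^{1-\theta+o(1)}$. Apply Theorem 2 with this $r$, with $\rho=1/2$ and with degree $\lceil L\rceil$. The prefactor is $N^{o(1)}$, and $\eta_{\lceil L\rceil}\to0$ by (8). $\square$

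### D.2 Proposition 1

The covariance operator of the input distribution has eigenvalues $v(1-B)^DB^{|\gamma|}$ for $\gamma\in\mathbb N_0^D$ [Burt et al., 2019, Sections 3.6 and 5.2]. Write them as $\lambda_1\ge\lambda_2\ge\cdots$. There are $r_n\sim n^D/D!$ indices with $|\gamma|\le n$. So if $r\sim\theta^DM_0$, then $\lambda_r$ and $\sum_{i>r}\lambda_i$ are both $N^{-\theta+o(1)}$.

A k-DPP of size $M$ has expected divergence at most $(M+1)N\sigma^{-2}\sum_{i>M}\lambda_i$ [Burt et al., 2019, proof of Theorem 4]. This vanishes for $M=\lfloor(1+\varepsilon)M_0\rfloor$.

For the lower bound, take $r=\lfloor(1-\varepsilon)M_0\rfloor+1$, so that $N\lambda_r\ge N^c$ for some $c>0$. Let $u(x)$ be the vector of the first $r$ orthonormal eigenfunctions. Mercer's expansion gives $|u(x)|^2\le v/\lambda_r$. Hence

$$
\mathbb E\Big\|\frac1N\sum_iu(x_i)u(x_i)^\top-I\Big\|_F^2\le\frac{rv}{N\lambda_r}\to0 .
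$$

The matrix $K$ dominates $\lambda_r$ times the Gram matrix of the $u(x_i)$. So $a_r\ge N\lambda_r/(2\sigma^2)$ w.h.p., and the bound (4) diverges. $\square$

## E Proof of Proposition 2

Here $n^2/D$ is bounded, so $r_n=O(d_n)$ and $d_n(\tau/D)^n\ge c\pi_n$. Also $d_n=N\kappa^ne^{o(n)}$ and $D=L^{2+o(1)}$. Lemma 3(c) and (9) give $t_{\lfloor d_n/4\rfloor}\ge c\sqrt n$ w.h.p. The moment bound $\mathbb E|x|^{2q}\le\tau^qe^{q^2/D}$ and (6) give $\mathbb E\eta_n=O(N\pi_{n+1})=O(n^{-1/2})$.

Part (a) now follows from (2), (3) and (6), since $\operatorname{tr}(K-Q)\ge\sigma^2t_M$ when $\dim V\le M$. The lower bound in (b) follows from Theorem 2 with $\rho=1/10$ and $r=\lfloor d_n/4\rfloor$, which gives a divergence of order at least $n^{1/2-4/9}$.

For the upper bound in (b), we treat the two terms of (1) with separate sets of points. By monotonicity, their union controls both.

### E.1 The mean

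Let $u=\lceil r_n/(D+1)\rceil$ and $n\ge5$. The Alexander–Hirschowitz theorem implies that, for $z_1,\dots,z_u$ in a nonempty Zariski-open subset of $(\mathbb C^D)^u$, no nonzero polynomial of degree at most $n$ vanishes with its gradient at all $u$ points. Such a subset contains real configurations. Fix one.

For each $|\gamma|\le n$, there is then a linear combination $\ell_\gamma$ of values and first derivatives at the $z_j$ such that $\ell_\gamma(z^{\gamma'})=\mathbf 1\{\gamma=\gamma'\}$ for all $|\gamma'|\le n$. Apply it coordinatewise to $z\mapsto\Psi(sz)$. As $s\to0$,

$$
s^{-|\gamma|}\sqrt{\gamma!}\;\ell_\gamma[\Psi(s\,\cdot)]
$$

converges in $\ell^2$ to the basis vector indexed by $\gamma$, because every other nonzero coordinate carries a positive power of $s$.

It follows that $\Pi_nm$ is a limit of vectors $\sum_{j\le u}\big(c_j\Psi(sz_j)+\Psi'(sz_j)w_j\big)$, with $c_j\in\mathbb R$ and $w_j\in\mathbb R^D$. Replacing derivatives by difference quotients, each summand is a limit of combinations of two features. With $2u=O(d_n/D)$ points, the second term of (1) can therefore be brought below any number exceeding

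$$
\big\langle(I-\Pi_n)m,(I+A)(I-\Pi_n)m\big\rangle\le(1+\eta_n)\|(I-\Pi_n)m\|^2 .
$$

This tends to zero, since $\mathbb E_y\|(I-\Pi_n)m\|^2\le\eta_n$.

### E.2 The covariance

Equation (14) with $\omega=2$ and $\theta=0.9$ provides $r=N^{0.9+o(1)}$ with $t_r\le N^{0.1+o(1)}$ w.h.p. By the k-DPP bound of Section 2.3, some $2r$ inputs leave a residual $H=(K-Q)/\sigma^2$ with $\operatorname{tr}H\le2t_r$.

Adding an input $i$ with $H_{ii}>0$ lowers this trace by $(H^2)_{ii}/H_{ii}$. Averaging with weights $H_{ii}$ shows that some input lowers it by at least $\|H\|_F^2/\operatorname{tr}H$. While $\|H\|_F^2>4t_r^2/r$, each such step removes more than $2t_r/r$. So within $r$ steps we reach a span $V_0$ with

$$
\|H\|_F^2\le4t_r^2/r\le N^{-0.7+o(1)} .
$$

Equation (14) with $\theta=1/2$ gives $\|\varphi'(K/\sigma^2)\|_F^2\le\sum_i\min\{1,a_i\}\le N^{1/2+o(1)}$. By convexity of $\operatorname{tr}\varphi$ and the Cauchy–Schwarz inequality,

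$$
\mathcal C(V_0)\le\operatorname{tr}\big(\varphi'(K/\sigma^2)H\big)\le N^{0.25-0.35+o(1)}\to0 .
$$

This uses at most $3r=o(d_n/D)$ points, which completes the proof. $\square$
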